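# The 0.165 Ratio for Social Reconnaissance with Submodular Benefits Is Optimal Unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A socialbot gathers private data by sending friend requests, which succeed more often when the bot and the recipient have friends in common. Smith, Kuhnle and Thai gave a greedy bot with ratio $1-e^{-1/\delta}\approx0.165$ for this problem, in a directed model where a user's edges stay hidden until that user accepts. The known hardness bound was $1-1/e$. We close this gap. Under their fitted acceptance curve $a$ and general monotone submodular benefits, no polynomial-time bot improves their ratio by a constant unless NP ⊆ BPP. For their specific friend-of-friend benefit, the same assumption rules out a ratio of $0.173$.

We also determine the best ratio when every edge has probability at least $p$, for fixed $p\le0.08$. For monotone submodular functions of the friend set it is $1-e^{-a(p)}$, again unless NP ⊆ BPP. A bot with constant lookahead comes arbitrarily close to this ratio on networks of any degree.

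**CCS CONCEPTS:** Networks → Online social networks; Theory of computation → Approximation algorithms analysis

**KEYWORDS:** socialbots; triadic closure; adaptive algorithms; hardness of approximation

## 1 INTRODUCTION

Online social networks protect most personal data by showing it only to friends. Automated accounts can defeat this protection by asking to become friends, and their success rate rises with the number of friends they share with the recipient [4]. An attacker therefore has a planning problem: some requests are worth sending only because they make later requests succeed. How much of the value of such planning can an efficient attacker obtain?

Smith, Kuhnle and Thai [14] formalized this as Maximal Information Extraction (MINE). In their model, a user with $x$ expected mutual friends accepts with probability $a(x)$, which rises from $\rho\approx0.18$ to $1$. Marginal gains can thus grow by a factor $\delta=1/\rho$, and they derive a ratio of $1-e^{-1/\delta}\approx0.165$ for the greedy bot. The hardness bound they quote is $1-1/e\approx0.632$ [11]. Since the greedy bot makes no deliberate use of mutual friends, one might expect a better bot to recover much of the difference.

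We show that it can recover none of it. Our results concern the directed model of [14], with its acceptance curve:

- **The ratio $1-e^{-1/\delta}$ is optimal.** For coverage benefits, approximating the optimal value within any larger constant is NP-hard. Hence no polynomial-time bot attains a larger constant unless NP ⊆ BPP (Theorem 4.5, Corollary 4.6).
- **The friend-of-friend benefit leaves little room.** For the particular objective used in [14], the same holds for every constant above $\rho-\rho^2/4\approx0.172$ (Theorem 4.7).
- **The threshold depends on the least likely edge.** If all edge probabilities are at least a fixed $p$, no polynomial-time bot beats $1-e^{-a(p)}$ unless NP ⊆ BPP. For $p\le0.08$ we give a matching bot for every monotone submodular function of the friend set (Theorem 3.4). In this range, efficient planning is worth exactly one potential mutual friend per request in the worst case.

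**Related Work.** *Reconnaissance Attacks.* Li *et al.* fitted the acceptance curve to the data of Boshmaf *et al.* [4], and studied greedy bots under submodular acceptance models [10, 11]. Later work considered cautious users who follow a threshold rule [9]. We know of no earlier hardness result that uses the growth of the fitted curve.

*Non-Submodular Optimization.* For deterministic set functions with submodularity ratio $\gamma$, Bian *et al.* gave tight examples for the greedy algorithm [3]. Harshaw *et al.* proved that $1-e^{-\gamma}$ is optimal in the value oracle model [7]. Those results design the non-submodular function freely. Here the instance is explicit, and all non-submodularity comes from one fixed concave curve.

*Techniques.* Our coverage gadget is Feige's [6], in a form close to that of Barman *et al.* [2]. For fixed $p$ we randomly sparsify the games of Minzer and Zheng [12], following the approach used for bounded-degree constraint satisfaction [8, 12]. Greedy selection of small adaptive blocks, and paying repeatedly for high-degree vertices, come from adaptive seeding [1]. Accounting separately for greedy choices that lie in the optimum goes back to Conforti and Cornuéjols [5].

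**Organization.** Section 2 defines the problem and the bot. Section 3 proves its ratio, and Section 4, which is independent of Section 3, proves the hardness results. Section 5 lists what remains open.

## 2 PROBLEM FORMULATION & ALGORITHM

### 2.1 Formal Definitions

The network is a digraph in which edge $(v,u)$ exists independently with known probability $p(v,u)$. The edges leaving $v$ are revealed only when $v$ accepts a request. So when the bot has friend set $A$, an unasked user $v$ has
$$m(v,A)=\sum_{u\in A}p(v,u)$$
expected mutual friends with it. This user accepts with probability $a(m(v,A))$, where
$$a(x)=\min\{1,\ \rho+\rho_1\ln(1+x)\},\qquad \rho=0.18014571,\quad \rho_1=0.22805837.$$
This is Equation (1) of [14], with the natural logarithm and capped at $1$. The function $a$ is concave, and $a(36)=1$.

**Problem 1 (MINE).** *Given the network, a budget $k$ and a benefit $f$, adaptively send at most $k$ requests, at most one per user, to maximize the expected benefit.*

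We write OPT for the optimal value. Except in Section 4.3, the benefit is a monotone submodular function $f(A)$ of the friend set, with $f(\emptyset)=0$. We write $f(S\mid A)=f(A\cup S)-f(A)$. The bot accesses $f$ through a value oracle, while the hard instances specify it explicitly.

### 2.2 The Lookahead Bot and Its Benchmark

**Definition 1 (Block).** *An $L$-block is a decision tree that sends between $1$ and $L$ requests to unasked users. Its rate is its expected gain divided by its expected number of requests.*

> **Algorithm 1** Lookahead MINE
> **Input:** an instance, and constants $L$ and $k_0$
> 1. If $k<k_0$, find an optimal policy by enumeration, run it, and stop.
> 2. While at least $L$ requests remain and some user is unasked, run an $L$-block of maximum rate.

With $n$ users there are $n^{O(2^L)}$ blocks, so the bot runs in polynomial time. To compare it with other policies, define the *effort* $\kappa$ of a run as the sum of $1/\alpha$ over its accepted requests, where $\alpha$ is the acceptance probability of the request when it was sent.

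**Lemma 2.1.** *Every policy satisfies $\mathbb E[\kappa]\le k$ and $\Pr[\kappa>(1+\varepsilon)k]\le1/(\rho\varepsilon^2k)$.*

*Proof.* Each request adds to $\kappa$ an amount with conditional mean $1$ and variance at most $1/\rho$. So $\kappa$ minus the number of requests is a martingale with final variance at most $k/\rho$. Apply Chebyshev's inequality. □

**Lemma 2.2.** *If $k\ge1/(\rho^2\varepsilon^3)$, there is an ordered set $O$ of at most $k$ users with*
$$f(O)\ge(1-\varepsilon)\mathrm{OPT},\qquad \sum_{v\in O}\frac1{\alpha_v}\le(1+\varepsilon)k,$$
*where $\alpha_v=a(m(v,O_{<v}))$ and $O_{<v}$ is the set of members preceding $v$.*

*Proof.* Asking every member of a set $S$ with $|S|\le k$ earns at least $\rho f(S)$, by submodularity. Hence every run has benefit at most $\mathrm{OPT}/\rho$. By Lemma 2.1, runs of an optimal policy with $\kappa>(1+\varepsilon)k$ contribute at most $\varepsilon\,\mathrm{OPT}$ to its value. Let $O$ be the friend set of the best remaining run, in order of acceptance. □

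## 3 APPROXIMATION RATIO

Throughout this section, $0\le p\le0.08$ is fixed and every nonzero edge probability is at least $p$. The case $p=0$ imposes no restriction. Fix $O$ from Lemma 2.2, and put
$$\gamma=a(p)<0.1978,\qquad \beta=-\ln(1-\rho)>0.1986,\qquad \Delta=\frac1\rho-\frac1\gamma<\frac12.$$
At any point of the bot's run, $A$ is its friend set and $O'$ is the unasked part of $O$.

A rejection by a member of $O$ removes both that user's benefit and that user's help as a mutual friend. We first account for the lost help.

Call $v\in O$ *strong* if $\alpha_v>\rho/\gamma$. Since $\rho/\gamma>0.91>a(23)$, each strong $v$ has a minimal set $P_v\subseteq O_{<v}$ with $m(v,P_v)\ge23$. Its size is at least $23$ and at most $M=\lceil23/p\rceil$. When $p=0$ no user is strong, and we set $M=1$.

**Definition 2 (Charge).** *Let $\varphi(0)=1$, $\varphi(1)=0$ and $\varphi(i)=-\eta$ for $i\ge2$, where $\eta\approx0.0111$ is chosen so that $\mathbb E[\varphi(\mathrm{Bin}(23,\rho))]=0$. For strong $v$, consider the first $23$ requests that the bot sends to $P_v$. If $j$ of them have been sent and $i$ accepted, the charge of $v$ is*
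$$c_v=\frac1\gamma+\Delta\,\mathbb E\big[\varphi(i+\mathrm{Bin}(23-j,\rho))\big].$$
*Every other $v\in O$ has $c_v=1/\rho$. The initial charge is denoted $c_v^0$.*

**Lemma 3.1.** *For each $v\in O$:*

1. *$c_v^0\le1/(\gamma\alpha_v)$, and $c_v$ is a supermartingale with total variation at most $23$.*
2. *$c_v\ge1/\beta$ and $c_v-c_v^0\ge1/\beta-1/\gamma$.*
3. *At every moment, at least one of the following holds.*
   - *Direct case: $c_v\ge1/a(m(v,A))$.*
   - *Assisted case: $v$ is strong, $m(v,P_v\cap O')\ge1$, and $c_v\ge1/a(J+p)$ for some $J\in\{0,p\}$ with $J\le m(v,A)$.*

*Proof.* All three claims are immediate if $v$ is not strong. For strong $v$ we have $c_v^0=1/\gamma$. The charge is a supermartingale because $\varphi$ is non-increasing and each request succeeds with probability at least $\rho$. It changes at most $23$ times, each time by less than $1$. This gives (1).

Next, $c_v\ge1/\gamma-\eta\Delta>5.04>1/\beta$, which gives (2). We also have $c_v\ge1/a(2p)$, because
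$$\frac1\gamma-\frac1{a(2p)}=\Delta\cdot\frac{a(2p)-a(p)}{a(p)-a(0)}\cdot\frac{\rho}{a(2p)}\ge\frac{\Delta}{1+2p}\cdot\frac{\rho}{a(2p)}\ge0.7\Delta.$$

If $j=23$, the charge is $1/a(0)$, $1/a(p)$, or at least $1/a(2p)$ for $i=0$, $i=1$, or $i\ge2$ respectively. So the direct case holds. If $j\le22$, then $m(v,P_v\cap O')\ge1$. For $i=0$, monotonicity of $\varphi$ gives $c_v\ge1/\gamma$, and we take $J=0$. For $i\ge1$ we take $J=p$. □

The next lemma shows that a small block collects benefit at the rate these charges suggest. Set
$$D=\lceil3/\varepsilon\rceil,\qquad B=MD,\qquad L=1+B+\dots+B^{D-1}.$$

**Lemma 3.2.** *In every state, the maximum rate $\sigma$ of an $L$-block satisfies*
$$f(O'\mid A)\le\sigma\Big(\sum_{v\in O'}c_v+\frac{\varepsilon k}{\gamma}\Big).$$

*Proof.* We construct a finite weighted family of randomized blocks, called *scouts*. Each is run separately from the current state. The *mass* of an event is its probability summed over the scouts with their weights. The cost (number of requests) and gain of the family are weighted sums of expectations in the same way.

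A scout may *mark* a user who accepts its request, giving the mark a level in $\{1,\dots,D\}$. By discarding some acceptances, it can mark with any probability up to the true acceptance probability. We process $O'$ in order and maintain the following invariant:

> For each processed user $u$ and each level $d$, the mass of scouts holding a live level-$d$ mark on $u$ is exactly $1$.

One unit of mass can always be *bought* by adding a new scout, of weight $1/a(m(u,A))\le1/\rho$, whose first request goes to $u$.

*Processing $v$.* Buy the marks of level $1$. In the direct case, buy the other levels too, at cost at most $c_v$ each.

In the assisted case, let $U=m(v,P_v\cap O')\ge1$. For an existing scout, let $x$ be the sum of $p(v,u)$ over its live marks on users $u\in P_v$. If $x>0$, then $p\le x\le U$, and the scout picks one of these marks as *sponsor*, choosing $u$ with probability $p(v,u)/x$. Write $\int_d$ for integration with respect to mass over the event that the sponsor has level $d$. The invariant gives $\int_dx=U$.

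For each $d<D$, we use this event to create the level-$(d+1)$ marks on $v$. A scout that asks $v$ marks it with probability $a(J+x)$. Put
$$\nu=\int_d1,\qquad \mu=\int_da(J+x).$$
If $\mu\ge1$, each of these scouts asks $v$ with probability $1/\mu$. The cost is $\nu/\mu\le1/a(J+p)\le c_v$.

If $\mu<1$, all of them ask $v$, and we buy the missing mass. By concavity,
$$a(J+x)\ge a(J)+\frac xU\big(a(J+U)-a(J)\big).$$
Integrating gives $\mu\ge\nu a(J)+a(J+1)-a(J)\ge\nu a(J)+0.14$. Since $a(J+p)\le1.1\,a(J)$, the cost is at most
$$\nu+\frac{1-\mu}{a(J)}\le\frac{0.86}{a(J)}\le\frac1{a(J+p)}\le c_v.$$

*Renewal.* Whenever $u$ has appeared in $B$ further processed sets $P_v$, cancel all live marks on $u$ and buy them again. There are at most $M|O'|/B=|O'|/D$ renewals, each costing at most $D/\rho$.

*Size.* Every request of a scout after its first has a sponsor. Levels increase along chains of sponsors, and each mark sponsors at most $B$ requests. So each scout sends at most $L$ requests.

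*Rate.* Each scout asks distinct members of $O'$ in increasing order. An acceptance by $v$ therefore gains at least $f(v\mid A\cup O'_{<v})$, and such acceptances have mass at least $D$. The total gain is thus at least $Df(O'\mid A)$. The total cost is at most $D\sum_{v\in O'}c_v+2|O'|/\rho$. Each scout is a mixture of $L$-blocks, so the gain is at most $\sigma$ times the cost. Divide by $D$ and use $2/(\rho D)\le\varepsilon/\gamma$. □

It remains to account for the benefit lost through rejections. Let $t$ be the remaining budget, and define
$$C=\frac{(1+2\varepsilon)k}{\gamma}+\sum_{v\in O}(c_v-c_v^0)-\frac{|O\setminus O'|}{\beta}.$$
Let $r$ start at $f(O)$. When the bot asks $v$, subtract the current marginal $f(v\mid A)$ from $r$ if $v$ accepts or $v\in O$.

**Lemma 3.3.** *In every state, $C\ge\varepsilon k$, $\ t/C\le\beta/(1+2\varepsilon)$, and $r\le f(O'\mid A)\le\sigma C$.*

*Proof.* Lemmas 2.2 and 3.1 give $\sum_vc_v^0\le(1+\varepsilon)k/\gamma$ and $c_v\ge1/\beta$. Hence $C\ge\sum_{v\in O'}c_v+\varepsilon k/\gamma$. This proves the first claim and, by Lemma 3.2, the last inequality. Lemma 3.1(2) also gives
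$$C\ge\frac{k-|O\setminus O'|}{\beta}+\frac{2\varepsilon k}{\gamma}\ge\frac{(1+2\varepsilon)t}{\beta}.$$
Finally, an acceptance by $v$, or a rejection by $v\in O$, lowers $f(O'\mid A)$ by at most $f(v\mid A)$. Other rejections leave it unchanged. So $r\le f(O'\mid A)$. □

**Theorem 3.4.** *Fix $0\le p\le0.08$ and $\varepsilon'>0$. For suitable constants $L$ and $k_0$, Algorithm 1 has ratio at least $1-e^{-a(p)}-\varepsilon'$ whenever all edges have probability at least $p$ and the benefit is a monotone submodular function of the friend set.*

*Proof.* We may assume $k\ge k_0$. Constants in $O(\cdot)$ depend only on $p$ and $\varepsilon$. Put
$$z=t/C,\qquad \chi=1-e^{-z},\qquad \Phi=f(A)+r\chi.$$
We follow $\Phi$ from block to block until $r\le0$ or the bot stops.

Consider one block, of rate $\sigma$, and use primes for the values of $C,z,\chi,\Phi$ after it. Suppose it sends $n$ requests, $n_O$ of them to $O$, gains $g$, and lowers $r$ by $\ell$. A single request is a block, so every marginal encountered is at most $\sigma/\rho$. Since $(1-\rho)/\rho=1/(e^\beta-1)$,
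$$\mathbb E[g]=\sigma\mathbb E[n],\qquad \mathbb E[\ell]\le\sigma\mathbb E[n]+\frac{\sigma\mathbb E[n_O]}{e^\beta-1}\le\frac{\sigma\mathbb E[n]}{\rho}.\tag{1}$$

The function $1-e^{-t/C}$ is concave in $t$, and convex in $C$ where $t/C\le2$. For large $k$ we have $t/C'\le\beta+L/(\varepsilon k)\le2$. Therefore
$$\chi'-\chi\ge-\frac{ne^{-z'}}{C'}+\frac{ze^{-z}}C(C-C').$$
Lemma 3.1(1) gives $\mathbb E[C-C']\ge\mathbb E[n_O]/\beta$. As $\Phi'-\Phi=g-\ell\chi'+r(\chi'-\chi)$, we obtain
$$\mathbb E[\Phi'-\Phi]\ge\mathbb E\Big[g-\ell\chi'-\frac{rne^{-z'}}{C'}+\frac{rze^{-z}n_O}{\beta C}\Big].\tag{2}$$
By Lemma 3.3, $\chi'\le\bar\chi:=1-e^{-\beta/(1+2\varepsilon)}<\rho$. Let $\Gamma=1/(\varepsilon(1-\bar\chi/\rho))$.

*Case 1: $\sigma>\Gamma f(O)/k$.* By (1), the right side of (2) is at least
$$\Big(\big(1-\bar\chi/\rho\big)\sigma-\frac{f(O)}{\varepsilon k}\Big)\mathbb E[n]\ge0.$$

*Case 2: $\sigma\le\Gamma f(O)/k$.* In (2), replace $\chi'$ by $\chi$ and $e^{-z'}/C'$ by $e^{-z}/C$. Since $\ell\le L\sigma/\rho$, the error is at most
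$$O\Big(\frac{f(O)}k\Big)\cdot\Big(|\chi'-\chi|+\Big|\frac{ke^{-z'}}{C'}-\frac{ke^{-z}}C\Big|\Big).$$
Both $\chi$ and $ke^{-z}/C$ are Lipschitz functions of $(t/k,C/k)$ on $[0,1]\times[\varepsilon,\infty)$. Along any run, $t$ and $C$ have total variation $O(k)$ by Lemma 3.1(1). So these errors sum to $O(f(O)/k)$ over the whole run.

Put $y=r/C\le\sigma$. After the replacement, (1) shows that the right side of (2) is at least
$$e^{-z}\Big[(\sigma-y)\mathbb E[n]-\Big(\sigma\frac{e^z-1}{e^\beta-1}-y\frac z\beta\Big)\mathbb E[n_O]\Big].$$
Since $z\le\beta$, convexity gives $(e^z-1)/(e^\beta-1)\le z/\beta\le1$. The bracket is therefore at least $(\sigma-y)(\mathbb E[n]-\mathbb E[n_O])\ge0$.

Initially $\Phi=(1-e^{-\gamma/(1+2\varepsilon)})f(O)$. At the end, $r\le0$ or $t<L$, so $\Phi\le f(A)+O(f(O)/k)$. Hence
$$\mathbb E[f(A)]\ge\big(1-e^{-\gamma/(1+2\varepsilon)}-O(1/k)\big)(1-\varepsilon)\mathrm{OPT}.$$
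Choose $\varepsilon$ small and then $k_0$ large. □

Rates need only be computed to relative error $1/k$. After doubling $\Gamma$, this adds a further $O(f(O)/k)$ to the total error.

## 4 HARDNESS OF APPROXIMATION

We combine two instances built from the same SAT formula. The first makes it hard to avoid overlapping benefits, and the second makes it hard to acquire mutual friends cheaply. We call satisfiable formulas the YES case and the others the NO case. Throughout, $1/\varepsilon$ is an integer.

A *projection game* is a distribution over constraints. Each constraint joins a left vertex to a right vertex and carries a map $\pi$ from left labels to right labels. The value of the game is the largest probability, over labelings, that a random constraint maps its left label to its right label. We use two known results.

**Fact A** (PCP theorem and parallel repetition [13]; see [6]). *For every $\nu>0$, SAT reduces in polynomial time to projection games of value $1$ (YES) or at most $\nu$ (NO). The constraints are uniform on a biregular graph, and the degrees and alphabets depend only on $\nu$.*

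**Fact B** (Minzer and Zheng [12]). *For every $\zeta>0$ there are arbitrarily large constants $Q$ such that SAT reduces in polynomial time to projection games with alphabets of size at most $Q$ and value at least $1-\zeta$ (YES) or at most $Q^{-0.9}$ (NO).*

An *$h$-test* draws a right vertex from its marginal distribution, and then $h$ independent constraints at that vertex. Let these have left vertices $x_i$ and maps $\pi_i$. A tuple of labels $(\ell_1,\dots,\ell_h)$ is *consistent* if all $\pi_i(\ell_i)$ are equal. Lists of labels at the $h$ positions *clash* if two labels at different positions have the same projection.

**Lemma 4.1.** *Suppose the game has value at most $\nu$, and the list at position $i$ depends only on $i$, $x_i$ and independent randomness. If all lists have size at most $T$, they clash with probability at most $h^2T^2\nu$. If instead each has expected size at most $s$, they clash with probability at most $hs/T+h^2T^2\nu$ for every $T\ge1$.*

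*Proof.* Fix $i\ne j$. Label each left vertex with a random member of its list for position $i$. Label each right vertex by drawing a constraint at it and projecting a random member of the resulting list for position $j$. The expected value of this labeling is at least $T^{-2}$ times the probability that positions $i$ and $j$ clash. Sum over pairs. For the second claim, empty the lists longer than $T$ and use Markov's inequality. □

**Lemma 4.2** (after Feige [6]). *For every integer $q\ge2$ and every $\varepsilon$ there is a constant $g$ such that SAT reduces to set systems with $K$ groups of $g$ sets. Each set contains at most a $1/K$ fraction of the points, each point meets at most $q$ groups, and:*

- *YES: some $K$ sets cover all points.*
- *NO: any family of at most $2K$ sets, with $t_x$ sets from group $x$, covers a fraction at most*
$$1-\Big(\frac1K\sum_x(1-1/q)^{t_x}\Big)^q+\varepsilon.\tag{3}$$

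*Proof.* Take a game from Fact A with $K$ left vertices, $g$ left labels and right alphabet $R$. A point is a $q$-test together with a vector $y\in[q]^R$. It lies in $S_{x,\ell}$ if some position $i$ has $x_i=x$ and $y(\pi_i(\ell))=i$. The sets with the same $x$ form a group. Regularity gives the size bound, and a perfect labeling covers every point.

In the NO case, a family of at most $2K$ sets defines lists of expected size at most $2$. For small $\nu$, Lemma 4.1 shows that at most an $\varepsilon$ fraction of tests clash. In any other test, each coordinate of $y$ is used by at most one position, so the uncovered fraction is at least $\prod_i(1-1/q)^{t_{x_i}}$. The $x_i$ are independent given the right vertex, and Jensen's inequality yields (3). □

Disjoint copies of a game have the same value. We may therefore replace $K$ by any polynomially bounded multiple, and do so freely below.

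### 4.1 The Difficulty of Finding Mutual Friends

**Definition 3 (Helper Network).** *A helper network consists of helpers, which have no outgoing edges, and $gK$ disjoint clouds of other users, whose edges lead to helpers. A set $H$ of helpers $\tau$-boosts a cloud if some user $v$ of that cloud has $m(v,H)>\tau$.*

Put $W=400/\varepsilon$. We want the following properties in the YES and NO cases, respectively.

- **(Y)** There is a set $H^*$ of at most $\varepsilon K$ helpers such that all but $\varepsilon K$ clouds contain a user with $m(v,H^*)\ge W$.
- **(N$_\tau$)** Every set $H$ of at most $2K$ helpers $\tau$-boosts at most $1.2|H|+2\varepsilon K$ clouds.

**Lemma 4.3.** *For all constants $g$ and $\varepsilon$, a deterministic polynomial-time reduction produces a helper network satisfying (Y) in the YES case and (N$_\varepsilon$) in the NO case.*

*Proof.* Let $h=2W/\varepsilon$, and take a game from Fact A with left side $X$. By taking copies, arrange that $h|X|=\varepsilon K$. The helpers are the triples $(x,i,\ell)$ of a left vertex, a position and a label.

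There are $d|X|$ equally likely $h$-tests, for a constant $d$. List each of them $gh/\varepsilon$ times, and split the list into $gK$ bundles of $d$ tests, one per cloud. A user of a cloud is a choice of a consistent tuple for every test in its bundle. It names $dh$ helpers $(x_i,i,\ell_i)$, counted with multiplicity. Its edge to a helper has probability $W/(dh)$ times that multiplicity, which is at most $W/h\le1$.

In the YES case, the $h|X|$ helpers of a perfect labeling give (Y).

In the NO case, $H$ defines lists of expected size at most $2h/\varepsilon$. For small $\nu$, at most an $\varepsilon/(gh)$ fraction of tests clash. In a test without a clash, a consistent tuple names at most one member of $H$. So if a fraction $\theta$ of a bundle clashes, its users have $m(v,H)\le W/h+W\theta$. An $\varepsilon$-boosted cloud thus has $\theta>1/h$, and by Markov's inequality there are at most $\varepsilon K$ such clouds. □

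When edges have a fixed probability $p$, two helpers suffice to boost a cloud. The next construction ensures that doing so does not repay its cost.

**Lemma 4.4.** *For all constants $g,\varepsilon$ and rational $p\in(0,1]$, a randomized polynomial-time reduction produces a helper network whose edges all have probability $p$. With probability at least $0.8$, it satisfies (Y) in the YES case and (N$_p$) in the NO case.*

*Proof.* Let $h=\lceil W/p\rceil$. Take a game from Fact B with $\zeta=\varepsilon/(10gh)$, left side $X$ and left marginal $\mu$. Arrange that $N=\varepsilon K/(2h)$ is an integer at least $|X|$.

For each $x\in X$ and each position $i$, create $\lceil\mu(x)N\rceil$ *slots*. There are at most $\varepsilon K$ slots in all. A helper is a slot with a label. Each cloud independently draws an $h$-test and, for each $i$, a uniform slot of $(x_i,i)$. Its users are the consistent tuples. Each user has an edge of probability $p$ to each of the $h$ helpers it names.

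In the YES case, give each slot its label from a labeling of value at least $1-\zeta$. A cloud lacks the corresponding user with probability at most $h\zeta$. By Markov's inequality, (Y) holds with probability at least $0.9$.

In the NO case, let $\deg(s)$ be the number of clouds using slot $s$. It is binomial with mean at most $\lambda=2gh/\varepsilon$. With probability at least $0.9$,
$$\sum_s\deg(s)^2\le20\lambda^2\varepsilon K.$$
Put $T=40\lambda^2/\varepsilon$. For any $H$ with $|H|\le2K$, at most $2K/T$ slots carry more than $T$ members of $H$. By Cauchy–Schwarz, at most $\varepsilon K$ clouds use these slots. Delete their helpers from $H$ to obtain $H'$. Every other cloud that $H$ $p$-boosts has a clash under $H'$.

Now fix any $H'$ of size $j$ with at most $T$ labels per slot. By Lemma 4.1, the clouds clash independently, each with probability at most $h^2T^2Q^{-0.9}$. This is at most $Q^{-5/6}$ for large $Q$, since $h$ and $T$ do not depend on $Q$. So at least $1.2j+\varepsilon K$ clouds clash with probability at most $2^{gK}Q^{-j-5\varepsilon K/6}$.

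There are at most $(KQ)^j/j!\le e^KQ^j$ choices of $H'$. A union bound over these and over $j\le2K$ gives failure probability at most
$$(2K+1)\,e^K\,2^{gK}\,Q^{-5\varepsilon K/6},$$
which is below $0.1$ for a large constant $Q$. □

### 4.2 The Optimality of the Ratio

**Theorem 4.5.** *Fix $\varepsilon'>0$, and consider MINE with a coverage benefit taking values in $[0,1]$.*

1. *It is NP-hard to distinguish $\mathrm{OPT}\ge1-\varepsilon'$ from $\mathrm{OPT}\le1-e^{-\rho}+\varepsilon'$.*
2. *For each fixed rational $p\in(0,1]$, it is NP-hard under randomized reductions to distinguish $\mathrm{OPT}\ge1-\varepsilon'$ from $\mathrm{OPT}\le1-e^{-a(p)}+\varepsilon'$, even if every edge has probability $p$.*

*Proof.* Take the set system of Lemma 4.2. For (1), take the network of Lemma 4.3 and $\tau=\varepsilon$. For (2), take that of Lemma 4.4 and $\tau=p$. Put $\gamma=a(\tau)$. Match the $gK$ clouds with the $gK$ sets, and call a set *won* if its cloud contains a friend. The benefit is the fraction of points covered by won sets, and the budget is $k=(1+\varepsilon)K$.

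*YES case.* Ask all of $H^*$. Then, for each of the $K$ covering sets, ask a user of its cloud with $m(v,H^*)\ge W$, if there is one. For this user, $m(v,A)$ has mean $\mu\ge72/\varepsilon$ and variance at most $\mu$. It is below $36$ with probability at most $4/\mu\le\varepsilon$, and otherwise the user surely accepts. At most $2\varepsilon K$ covering sets are missed in expectation, so $\mathrm{OPT}\ge1-2\varepsilon$.

*NO case.* Consider any run of any policy. Let $H$ be its final set of befriended helpers, $t$ its number of won sets and $\kappa$ its effort. Each acceptance contributes to $t-\gamma\kappa$ as follows.

- A helper contributes $-\gamma/\rho\le-1$.
- The first acceptance in a cloud that $H$ boosts contributes at most $1-\gamma<0.82$.
- Any other acceptance contributes at most $0$, since it either wins nothing new or had probability at most $\gamma$.

By (N$_\tau$),
$$t-\gamma\kappa\le0.82(1.2|H|+2\varepsilon K)-|H|\le2\varepsilon K.$$
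Lemma 2.1 gives $\mathbb E[t]\le(\gamma+3\varepsilon)K$. Applying Jensen's inequality to (3), over groups and then over runs, yields
$$\mathrm{OPT}\le1-(1-1/q)^{q(\gamma+3\varepsilon)}+\varepsilon.$$
Take $q$ large and $\varepsilon$ small. In (1), $\gamma=a(\varepsilon)$ tends to $\rho$. □

**Corollary 4.6.** *Assume NP ⊄ BPP, and fix a rational $0\le p\le0.08$. For monotone submodular functions of the friend set and edge probabilities at least $p$, the supremum of the ratios of polynomial-time bots is $1-e^{-a(p)}$. With unrestricted probabilities it is $1-e^{-1/\delta}$.*

*Proof.* Theorem 3.4 approaches this ratio. The expected benefit of a polynomial-time bot can be estimated by simulation. A larger ratio would therefore distinguish the two cases of Theorem 4.5 in randomized polynomial time. □

### 4.3 The Friend-of-Friend Benefit

Equation (2) of [14] is a special benefit. It pays $B_f(v)$ for each friend, $B_{fof}(v)\le B_f(v)$ for each unasked out-neighbor of a friend, and $B_e$ for revealed edges. To express coverage this way, the points must themselves be users. The bot can then befriend a point to improve its chances with every set containing it. We show that this does not help when each point meets only two groups.

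**Theorem 4.7.** *For the friend-of-friend benefit and every $\varepsilon'>0$, it is NP-hard to distinguish $\mathrm{OPT}\ge1-\varepsilon'$ from $\mathrm{OPT}\le\rho-\rho^2/4+\varepsilon'$. Hence no polynomial-time bot has ratio $0.173$ unless NP ⊆ BPP.*

*Proof.* Use the instance of Theorem 4.5(1) with $q=2$, so that $\gamma=a(\varepsilon)$. Duplicate all points equally until their number $n$ is at least $2K/\varepsilon$. Make each point a user with no outgoing edges and $B_f=B_{fof}=1/n$. Give each cloud user an edge of probability $1$ to every point of its set. All other benefits are zero.

The YES policy is unchanged. In the NO case, befriended points contribute at most $k/n\le\varepsilon$ directly, so it suffices to bound the coverage. If $t_x$ sets are won in group $x$, put
$$V=\sum_x2(1-2^{-t_x}).$$
Successive wins in a group raise $V$ by $1,\frac12,\frac14,\dots$. We bound $V-\gamma\kappa$ as before. Helpers and the clouds they boost together contribute at most $2\varepsilon K$, and each befriended point contributes at most $-1$.

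Suppose $j$ befriended points meet group $x$. A request to an unboosted cloud of that group had acceptance probability $\alpha\le a(j+\varepsilon)$. Concavity of $\ln a$ gives $\gamma/\alpha\ge\rho/a(j)$. These clouds therefore contribute at most
$$\sum_{i\ge0}\max\Big\{0,\ 2^{-i}-\frac{\rho}{a(j)}\Big\}\le\frac j2.$$
Indeed, the sum is $0$ for $j=0$, below $0.47$ for $j=1$, below $0.67$ for $j=2$, and below $1.22$ for all $j$. Each point meets at most two groups, so the befriended points cancel these contributions.

Thus $\mathbb E[V]\le(\gamma+3\varepsilon)K$ by Lemma 2.1. By (3), the coverage is at most $1-(1-V/(2K))^2+\varepsilon$. Jensen's inequality gives
$$\mathrm{OPT}\le1-\Big(1-\frac{\gamma+3\varepsilon}2\Big)^2+2\varepsilon,$$
which tends to $\rho-\rho^2/4<0.1721$ as $\varepsilon\to0$. □

## 5 CONCLUSION & FUTURE WORK

Unless NP ⊆ BPP, the ratio $1-e^{-1/\delta}$ of [14] is the approximation threshold of MINE with general submodular benefits, even for the concave acceptance curve fitted to real users. For the friend-of-friend benefit, that ratio can be improved by less than 5%.

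Three questions remain. The threshold for the friend-of-friend benefit is not determined exactly. For $p>0.08$, our hardness bound continues to rise, reaching about $0.287$ at $p=1$, but Theorem 3.4 guarantees only $0.179$. Finally, the $0.165$ bound uses edges that stay hidden until their source accepts, and we do not claim it for networks in which either endpoint reveals a friendship.
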